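# Estimating arbitrary subset moments with few orders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a table of items with positive weights $w_i$ is stored in $m$ random orders. A query selects an arbitrary subset $I$, obliviously of the orders, and an exponent $p$ from a fixed interval $[a,b]$. It must estimate $\sum_{i\in I}w_i^p$ by probing the first few items of $I$ in each order. If $p$ is known in advance, priority sampling achieves relative error $\varepsilon$ with one order and $O(1/\varepsilon^2)$ probes. We study the trade-off between orders and probes when it is not.

For weights in $[1,r]$, fixed $m$, small $\varepsilon$ and large $r$, the number of probes needed on a worst-case table is
$$\Theta\big(r^{(b-a)/(2m^2)}/\varepsilon^2\big).$$
The standard solutions have $m$ in place of $m^2$. To get down to $O(1/\varepsilon^2)$ probes per order, $\Theta(\sqrt{(b-a)\log r})$ orders are necessary and sufficient. Our estimators are unbiased, while the lower bounds allow bias, dependent orders and adaptive probing.

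For $n$ unrestricted positive weights, $0\le a<b$, fixed $m$ and fixed small $\varepsilon$, the expected number of probes needed is polynomial in $n$. We find the exponent exactly when $m=1$ or $a=0$, and within a factor $1.32$ otherwise.

**Keywords:** Databases, Preprocessing, Priority Sampling, Moments, Lower Bounds

## 1. INTRODUCTION

Alon, Duffield, Lund and Thorup [1] showed that a table can be sorted once so that the first few items of any subset give a good estimate of its total weight. With a table of salaries, however, we may also want the number of people selected, the sum of squares, or an inequality index whose exponent the analyst chooses. These are all computed from the moments
$$W_p(I)=\sum_{i\in I}w_i^p .$$
Each exponent could have an order of its own, but each order is another index to store and maintain. We ask how far different exponents can share orders.

### 1.1 Priority Sampling

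We recall the scheme of [1, 6]. An element $e$ of weight $g_e>0$ gets the priority $g_e/\alpha_e$, where the $\alpha_e$ are independent and uniform in $(0,1)$. A *priority sample of size $k$* from a set consists of its $k$ elements of highest priority. The *threshold* $\tau$ is the next priority, or $0$ if there is none. Put $\widehat g_e=\max\{\tau,g_e\}$ for sampled elements and $\widehat g_e=0$ for the others. If the set has total weight $G$ and $k\ge2$, then
$$\mathsf E[\widehat g_e]=g_e,\qquad \mathsf{Cov}[\widehat g_e,\widehat g_{e'}]=0\quad(e\ne e'),\qquad \mathsf{Var}[\widehat g_e]\le\frac{g_eG}{k-1}.\tag{1}$$
The first two facts are from [6], and the first also holds for $k=1$. The third is from the analysis in [5], which we recall in Section 2.2. Together they give Szegedy's bound [10] of $1/\sqrt{k-1}$ on the relative standard deviation of the estimated total.

### 1.2 Storing Several Orders

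Fix real numbers $a<b$ and a table $T$ of items with positive weights. A *scheme with $m$ orders* draws $m$ permutations of $T$ from any joint distribution, and may store any further information. A *query* consists of a subset $I\subseteq T$ and an exponent $p\in[a,b]$, chosen independently of the scheme's random numbers.

The query procedure knows $p$ and everything that is stored, but it learns about $I$ only through probes. A *probe* to an order returns the next item of $I$ in that order, or reports that none is left. The *depth* of a query is the largest number of probes made to any one order. The scheme has *error* $\varepsilon$ if, for every query, its estimate satisfies
$$\mathsf E\big[(\widehat W-W_p(I))^2\big]\le\varepsilon^2W_p(I)^2 .$$

As in [1], we leave the retrieval mechanism open. A probe cannot add a condition on the weight to the selection. An index offering such conditions for $m$ weight levels counts as $m$ orders, with level $j$ placed first in order $j$.

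### 1.3 How Many Orders?

We first give the answer in terms of the range of the weights.

**THEOREM 1.** *Suppose all weights lie in $[1,r]$, and let $K=\max\{2,\,r^{(b-a)/(2m^2)}\}$. There is a scheme with $m$ orders which, for any query and any $k\ge2$, makes at most $k+m$ probes in total, has depth at most $k+1$, and returns an unbiased estimate with relative standard deviation at most $\sqrt{K/(k-1)}$.*

For example, with $r=2^{20}$ and $0\le p\le2$, five orders and 206 probes give a relative standard deviation of at most 10%. The orders do not depend on $k$.

The exponent of $r$ is optimal for every $m$.

**THEOREM 2.** *Let $L\ge m$ be an integer, let $\mu=1-m/(L+1)$, and let $0<\varepsilon\le\sqrt\mu/125$. Suppose $K=r^{(b-a)/(2L^2)}\ge2$. There is a table with weights in $[1,r]$ on which every scheme with $m$ orders and error $\varepsilon$ has a query of expected depth $\Omega(\mu^3K/\varepsilon^2)$. The hidden constant is absolute.*

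With $L=m$, this matches Theorem 1 within a factor $O(m^3)$. With $L=2m-1$ we have $\mu=1/2$. Hence, for $\varepsilon\le1/200$, depth $O(1/\varepsilon^2)$ requires $\Omega(\sqrt{(b-a)\log r})$ orders. By Theorem 1, $\lceil\sqrt{(b-a)(\log_2r)/2}\,\rceil$ orders suffice.

For heavy-tailed data we may prefer bounds that do not involve $r$. For the next two theorems, assume $0\le a<b$ and put $U=\ln(b/a)$. If $a=0$, then $U=\infty$ and $\tanh U=1$.

**THEOREM 3.** *Let $c=\frac1m\min\{\frac U{2m},1\}$; if $m=1$, we may instead take $c=\tanh\frac U2$. For any table of at most $n$ items, $n\ge2$, there is a scheme with $m$ orders with the following property. For any query and any $k\ge1$, it recovers an exact priority sample of size $k$ from $I$ for the weights $w_i^p$, together with its threshold, at expected depth at most*
$$(k+2)\,n^{c/(1+c)}+1 .$$

By (1), taking $k=O(1/\varepsilon^2)$ gives an unbiased estimate with error $\varepsilon$.

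**THEOREM 4.** *Let $L,\mu,\varepsilon$ be as in Theorem 2, and let $c=\frac1L\tanh\frac U{2L}$. Suppose $K=(\varepsilon^2n/8)^{c/(1+c)}\ge2$. There is a table of at most $n$ items on which every scheme with $m$ orders and error $\varepsilon$ has a query of expected depth $\Omega(\mu^3K/\varepsilon^2)$. For $L=1$, this holds even if only the exponents $a$ and $b$ are queried.*

For fixed $m$ and fixed small $\varepsilon$, taking $L=m$ gives the following conclusions about the optimal expected depth as $n$ grows.

- With one order it is $\Theta(n^{(b-a)/(2b)})$. Thus serving counts and sums from a common order costs $\Theta(n^{1/2})$ probes, and serving sums and sums of squares costs $\Theta(n^{1/4})$.
- With $a=0$ it is $\Theta(n^{1/(m+1)})$.
- In all other cases, the upper and lower exponents are within a factor $1/\tanh1<1.32$. Their ratio is also $1+O(U^2/m^2)$.

Taking $L=2m-1$ instead, with fixed $a,b$ and fixed $\varepsilon\le1/200$, we find that bounded expected depth takes $\Theta(\sqrt{\log n})$ orders if $a>0$, and $\Theta(\log n)$ orders if $a=0$.

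### 1.4 Alternatives

#### 1.4.1 Secondary Weights

We can sample by $w_i^\sigma$ and treat $w_i^p$ as a secondary weight [1, Section 5.1]. The variance bound then grows by a factor of at most $r^{|p-\sigma|}$; see the disparity and overhead bounds in [3, 4]. With $\sigma=(a+b)/2$, this is essentially the case $m=1$ of Theorem 1, which is therefore not new.

#### 1.4.2 A Grid of Exponents or Weight Levels

We can store priority orders for $m$ evenly spaced exponents and use the nearest one. We can also divide the weights into $m$ levels of ratio $r^{1/m}$ and sample within each level by the middle exponent. Both methods give the factor $r^{(b-a)/(2m)}$, so both use $\Theta((b-a)\log r)$ orders to make it constant.

Moving the grid points does not remove the difficulty. Some $p$ is always at distance at least $(b-a)/(2m)$ from all of them. Take a subset in which the weights $1$, $\sqrt r$ and $r$ contribute equally to $W_p$. For every stored exponent, the middle class then has at most a fraction $r^{-(b-a)/(4m)}$ of the weight.

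#### 1.4.3 Multi-objective Samples

Cohen [3] shows that one sample of expected size $O(k\log n)$ contains a sample of size $k$ for every nondecreasing function of the weights. That sample is built for a given set. Theorem 4 shows that the same economy is impossible when samples for all subsets must be read from the beginning of a constant number of orders.

#### 1.4.4 Cooling Schedules

For fixed $I$, the function $p\mapsto W_p(I)$ is a partition function. Štefankovič, Vempala and Vigoda [9] show that a schedule of exponents tailored to a partition function can have roughly square-root-logarithmic length. They also show that a schedule fixed in advance must have at least logarithmic length. Our orders are fixed before $I$ is known, and we obtain the square root by using priorities that are not based on any single power of the weight.

### 1.5 Borrowed and New Ideas

Section 2 writes an exponential in terms of Gaussian windows. The same completion of the square underlies positive random features [2], and overlapping windows are familiar from umbrella sampling [11]. The stopping rule in Section 3 is that of the threshold algorithm [7], and answering a ranked query from differently ranked views goes back at least to [8]. The tables in Section 4.4 correspond to the tight case of the convexity calculation in [9, Lemma 4.3]. Section 4.2 is a standard two-point testing argument.

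What is new, as far as we know, is the trade-off between orders and probes. This includes the orders achieving the $1/m^2$ exponents and the lower bounds against arbitrary orders.

## 2. WEIGHTS IN A BOUNDED RANGE

In this section we prove Theorem 1. Increasing $r$ if necessary, we may assume $K=r^{(b-a)/(2m^2)}\ge2$.

### 2.1 The Orders

Rescale the weights and the exponent by
$$x_i=m\,\frac{\ln w_i}{\ln r},\qquad y=m\,\frac{p-a}{b-a}.$$
Then $x_i,y\in[0,m]$ and $w_i^p=w_i^aK^{2x_iy}$. For $j=1,\dots,m$, define
$$v_{ij}=w_i^a\,K^{-(x_i-(2j-1))^2}.$$
Order $j$ sorts the items by decreasing $v_{ij}/\alpha_{ij}$, where all the $\alpha_{ij}$ are independent and uniform in $(0,1)$. These orders do not depend on $p$.

When $p$ is given, put $\gamma_j=K^{2(2j-1)y-y^2}$ and $g_{ij}=\gamma_jv_{ij}$. Completing the square gives
$$g_{ij}=w_i^p\,K^{-(x_i+y-(2j-1))^2}.\tag{2}$$
Thus each order suits a diagonal strip in the $(x,y)$-square, and $m$ strips cover the square. More precisely,
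$$\sum_jg_{ij}=s_iw_i^p,\qquad\text{where}\quad s_i=\sum_{j=1}^mK^{-(x_i+y-(2j-1))^2}.$$
Since $x_i+y\in[0,2m]$, it is within distance $1$ of some $2j-1$. Also, the sum of a nonnegative unimodal function over points at spacing $2$ is at most its maximum plus half its integral. Hence
$$\frac1K\le s_i\le1+\frac12\sqrt{\frac\pi{\ln K}}<2.1 .\tag{3}$$

### 2.2 The Estimate

View each pair $(i,j)$ with $i\in I$ as an element of weight $g_{ij}$ and priority $g_{ij}/\alpha_{ij}$. Since $\gamma_j$ does not depend on $i$, order $j$ lists its pairs by decreasing priority.

We therefore get a priority sample $S$ of $k$ pairs by merging the $m$ lists. We probe each order once. Then, $k$ times or until all lists are empty, we remove the best head and probe its order again. The best remaining head gives the threshold $\tau$. This takes at most $k+m$ probes, at most $k+1$ of them to any one order. We return
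$$\widehat W=\sum_{(i,j)\in S}\frac{\max\{\tau,g_{ij}\}}{s_i}.$$
By (1), $\mathsf E[\widehat W]=\sum_{i\in I}\sum_jg_{ij}/s_i=W_p(I)$.

We recall why the variance bound in (1) holds. Let $\tau_e$ be the $k$th highest priority among the elements other than $e$, or $0$ if there is none. Conditioning on those elements gives
$$\mathsf{Var}[\widehat g_e]=g_e\,\mathsf E[\max\{0,\tau_e-g_e\}]\le g_e\,\mathsf E[\tau_e].$$
A priority sample of size $k-1$ from those elements has estimated total at least $(k-1)\tau_e$, and that estimate has mean at most $G$. Thus $\mathsf E[\tau_e]\le G/(k-1)$.

Applying (1) to the pairs, we get
$$\mathsf{Var}[\widehat W]\le\frac1{k-1}\Big(\sum_{i\in I}w_i^ps_i\Big)\Big(\sum_{i\in I}w_i^p/s_i\Big).$$
By (3), any two of the $s_i$ are within a factor $\kappa=2.1K$. Kantorovich's inequality therefore bounds the product of the two sums by $W_p(I)^2(\kappa+1)^2/(4\kappa)$. For $K\ge2$,
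$$\frac{(\kappa+1)^2}{4\kappa}\le0.525K+0.56\le K .$$
This completes the proof of Theorem 1.

## 3. UNRESTRICTED WEIGHTS

We now prove Theorem 3. This time each item has a single uniform random number $\alpha_i$, shared by all orders and independent of those of other items. Put $h_i=\ln(1/\alpha_i)$. For the exponent $p$, we want the $k+1$ highest of the priorities
$$q_i=w_i^p/\alpha_i,\qquad\text{that is,}\quad\ln q_i=p\ln w_i+h_i .$$
We no longer control the range of $\ln w_i$, so we use the range of $h_i$ instead.

Let $H=(\ln n)/(1+c)$ and $K=e^{cH}=n^{c/(1+c)}$. Call item $i$ *exceptional* if $h_i>H$, and *ordinary* otherwise. The exceptional items go first in every order. Their expected number is at most $ne^{-H}=K$.

We will sort the ordinary items so that, for every $p\in[a,b]$, we can compute numbers $q_{ij}$ with two properties.

**(A)** Along the ordinary items of order $j$, the numbers $q_{ij}$ are nonincreasing.

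**(B)** For every ordinary item, $q_i/K\le\max_jq_{ij}\le q_i$.

### 3.1 Recovering the Sample

Assume (A) and (B). We proceed in rounds, probing every order once per round. If the orders run out, we know $I$ and stop. Otherwise, once the rounds return ordinary items, let $u$ be the largest of the $m$ numbers $q_{ij}$ for the pairs returned in the current round. Every unseen item has $q_i\le K\max_jq_{ij}\le Ku$. We stop when $k+1$ distinct seen items have priority above $Ku$. The sample and its threshold are then known exactly.

Let $\tau$ be the true threshold. Let $Y$ be the number of exceptional items in $I$, and let $Z$ be the number of items in $I$ with $q_i\ge\tau/K$. We claim that we stop by round $Y+Z+1$.

If the orders have not run out in that round, then $|I|>Z$, so $\tau>0$. Each order has returned $Z+1$ ordinary items, and at least one of these has $q_{ij}\le q_i<\tau/K$. By (A), $Ku<\tau$. The $k+1$ highest priorities thus exceed $Ku$ and have all been seen, proving the claim.

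To bound $Z$, let $\tau_i$ be the $(k+1)$st highest priority in $I\setminus\{i\}$, or $0$ if there is none. Then $\tau_i\le\tau$, and $\tau_i$ is independent of $\alpha_i$. Reading division by zero as infinity,
$$\Pr[q_i\ge\tau/K]\le\mathsf E\big[\min\{1,Kw_i^p/\tau_i\}\big]\le K\,\mathsf E\big[\min\{1,w_i^p/\tau_i\}\big]=K\Pr[q_i>\tau_i].$$
At most $k+1$ items have $q_i>\tau_i$, so $\mathsf E[Z]\le K(k+1)$. The expected depth is therefore at most $K(k+2)+1$, as desired.

It remains to establish (A) and (B) for each value of $c$ in the theorem.

### 3.2 Many Orders

Suppose $a>0$ and $c=U/(2m^2)$. Put
$$\lambda=\frac UH,\qquad z=\frac Um,\qquad x_0=\ln\frac{\sinh z}z,\qquad b_j=b\,e^{x_0-(2j-1)z}.$$
Order $j$ sorts the ordinary items by decreasing value of
$$y_{ij}=\ln w_i-\frac{e^{-\lambda h_i}}{\lambda b_j}.$$
Let $\varphi(x)=e^{-x}-1+x$, which is nonnegative and convex. Given $p$, define
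$$x_{ij}=\lambda h_i+\ln(b_j/p),\qquad q_{ij}=q_i\,e^{-\varphi(x_{ij})/\lambda}.$$
On taking logarithms, the terms linear in $h_i$ cancel:
$$\ln q_{ij}=p\,y_{ij}+\frac{1-\ln(b_j/p)}\lambda .$$
The last term does not depend on $i$, so (A) holds. Clearly $q_{ij}\le q_i$.

For the other half of (B), write
$$x_{ij}-x_0=\big(\lambda h_i+\ln(b/p)\big)-(2j-1)z .$$
The term in parentheses lies in $[0,2U]=[0,2mz]$, so $|x_{ij}-x_0|\le z$ for some $j$. Since $e^{-x_0}=z/\sinh z$, the function $\varphi$ has the same value at both ends of this range:
$$\varphi(x_0\pm z)=(z\coth z-1)+\ln\frac{\sinh z}z\le\frac{z^2}3+\frac{z^2}6=\frac{z^2}2 .$$
The first term is bounded by comparing the power series of $z\cosh z$ and $(1+z^2/3)\sinh z$. The second is bounded by integrating the resulting inequality $\coth z-1/z\le z/3$. By convexity, this $j$ has $\varphi(x_{ij})/\lambda\le z^2/(2\lambda)=cH$, which gives (B).

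### 3.3 Wide Intervals

Suppose $c=1/m$. Here ordinary nested subsampling suffices. Order $j$ lists the ordinary items with $h_i\ge(j-1)H/m$ by decreasing weight, followed by the remaining ones. Put $q_{ij}=w_i^pe^{(j-1)H/m}$ on the first part and $q_{ij}=0$ on the second.

Property (A) holds because $p\ge0$, and $q_{ij}\le q_i$ by construction. The largest $j\le m$ with $(j-1)H/m\le h_i$ has $q_{ij}\ge q_ie^{-H/m}$, which gives (B).

### 3.4 One Order

Finally, suppose $m=1$ and $c=\tanh(U/2)=(b-a)/(b+a)$. Let $\sigma=(a+b)/2$, and sort the ordinary items by decreasing $\sigma\ln w_i+h_i$. We have
$$\ln q_i=\frac p\sigma(\sigma\ln w_i+h_i)+\Big(1-\frac p\sigma\Big)h_i .$$
Define $\ln q_{i1}$ by replacing the last term with its minimum over $h_i\in[0,H]$. Then (A) holds because $p\ge0$, and (B) holds because $|1-p/\sigma|\le c$. This completes the proof of Theorem 3.

## 4. THE LOWER BOUNDS

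Theorems 2 and 4 both use tables with more than $m$ classes, each of which dominates the total for some exponent. For a function $f$ on the items, write $f(J)=\sum_{i\in J}f(i)$.

**LEMMA 5.** *Let $K\ge2$, $M>m$, $\mu=1-m/M$ and $0<\varepsilon\le\sqrt\mu/125$. Suppose $T$ is partitioned into $M$ classes $C_t$, each with at least $2K/\varepsilon^2$ items. Suppose that for each $t$ there is a positive function $f_t$ on $T$, constant on $C_t$, with*
$$f_t(T\setminus C_t)\le\frac8K\,f_t(C_t).\tag{4}$$
*Then every scheme with $m$ orders that estimates all the sums $f_t(I)$ with error $\varepsilon$ has a query of expected depth $\Omega(\mu^3K/\varepsilon^2)$.*

We prove the lemma in the next two subsections and then construct the tables.

### 4.1 An Order Favors Only One Class

Fix a permutation of $T$ and an integer $Q\ge0$. Let $P_t$ be the shortest prefix containing $Q$ items from outside $C_t$, or all of $T$ if there is no such prefix. Choose a class $t^*$ with the longest $P_t$, and say that the permutation *favors* it.

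For $t\ne t^*$, the sets $P_t\cap C_t$ are disjoint subsets of $P_{t^*}\setminus C_{t^*}$. Hence
$$\sum_{t\ne t^*}|P_t\cap C_t|\le Q .$$

Now fix $m$ permutations, and let $R_t$ be the union of their $m$ sets $P_t\cap C_t$. At least $M-m=\mu M$ classes are favored by no permutation, and their sets $R_t$ have total size at most $mQ$. Thus
$$|R_t|\le\frac{2mQ}{M-m}\le\frac{2Q}\mu\qquad\text{for at least a fraction }\mu/2\text{ of all classes.}\tag{5}$$
If $I\supseteq T\setminus C_t$, then the answers to the first $Q$ probes to every order are determined by $I\cap R_t$. Indeed, each $P_t$ either contains $Q$ items of $I$ or is the whole table.

### 4.2 Hiding the Density of a Class

Let $D$ be the largest expected depth of a query. Put
$$\delta=\mu/25,\qquad\xi=\varepsilon/\sqrt\delta\le1/25,\qquad Q=\lfloor D/\delta\rfloor .$$
Independently of the scheme, choose a uniform class $t$ and a uniform bit $\beta$. Let $I$ contain all of $T\setminus C_t$, and each item of $C_t$ independently with probability
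$$\rho_\beta=(1+25\beta\xi)/K\le2/K .$$
The query asks for $f_t(I)$. Consider an observer who knows $t$, all the scheme's random numbers, and $I\cap R_t$, and who tries to guess $\beta$.

First we show that the observer can do well. Scale $f_t$ so that $f_t(C_t)=K$, and put $B=1+f_t(T\setminus C_t)$. By (4), $B\le9$. Given $t$ and $\beta$, the sum $f_t(I)$ has mean $B+25\beta\xi$ and variance at most $2K/|C_t|\le\delta\xi^2$. By the inequalities of Chebyshev and Markov, each of the following events has probability at most $\delta$:

- $f_t(I)$ differs from this mean by more than $\xi$;
- the estimate $\widehat W$ has relative error more than $\xi$;
- the depth exceeds $Q$.

If none of them occurs, the observer can simulate the query and compute $\widehat W$. Moreover,
$$\widehat W\le(1+\xi)(B+\xi)\le B+11\xi\quad\text{if }\beta=0,$$
$$\widehat W\ge(1-\xi)(B+24\xi)\ge B+14\xi\quad\text{if }\beta=1 .$$
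So the observer can guess $\beta$ with error probability at most $3\delta<\mu/8$.

Now condition on $t$ and on the scheme's random numbers, which fixes $R_t$. The observer sees $|R_t|$ independent bits with mean $\rho_\beta$. The Kullback–Leibler divergence of their law for $\beta=1$ from their law for $\beta=0$ is at most
$$|R_t|\,\frac{(\rho_1-\rho_0)^2}{\rho_0(1-\rho_0)}\le\frac{1250\,\xi^2|R_t|}K .$$
Suppose $Q\le\mu K/(5000\xi^2)$. For the classes in (5), the divergence is then at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, so any guess fails with probability at least $1/4$. Averaging over $t$ and the scheme's random numbers gives error probability at least $\mu/8$, a contradiction.

We conclude that
$$D\ge\delta Q>\frac{\delta^2\mu K}{5000\,\varepsilon^2}=\Omega(\mu^3K/\varepsilon^2).$$
This completes the proof of Lemma 5.

### 4.3 A Table with a Bounded Range

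Both of our tables have classes $t=0,\dots,L$, so $M=L+1$. Class $t$ has $\lceil N_t\rceil$ items of a common weight $\omega_t$, where $N_t\ge2K/\varepsilon^2$, and $f_t(i)=w_i^{p_t}$. We will arrange that
$$N_s\,\omega_s^{p_t}\le K^{-|s-t|}\,N_t\,\omega_t^{p_t}\qquad\text{for all }s,t.\tag{6}$$
Rounding up at most doubles a size, so (6) implies (4):
$$\frac{f_t(T\setminus C_t)}{f_t(C_t)}\le2\sum_{s\ne t}K^{-|s-t|}<\frac4{K-1}\le\frac8K .\tag{7}$$

For Theorem 2, take
$$\omega_t=r^{t/L},\qquad p_t=a+(b-a)t/L,\qquad N_t=N\,\omega_t^{-a}K^{-t^2},$$
with $N$ large enough that every $N_t\ge2K/\varepsilon^2$. Then
$$N_s\,\omega_s^{p_t}=NK^{2st-s^2}=NK^{t^2-(s-t)^2},$$
which gives (6). Theorem 2 now follows from Lemma 5.

### 4.4 A Table with Few Items

For Theorem 4, first assume $a>0$. Put $p_t=be^{-Ut/L}$, so that
$$\frac{p_t-p_{t+1}}{p_t+p_{t+1}}=\theta,\qquad\text{where}\quad\theta=\tanh\frac U{2L}=cL .$$
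Let $\Lambda=K^{1/\theta}\ge2$, and take
$$N_t=\frac{2K}{\varepsilon^2}\,\Lambda^t,\qquad\omega_L=1,\qquad\frac{\omega_t}{\omega_{t+1}}=\Lambda^{2/(p_t+p_{t+1})}.$$
The number of items is at most
$$2\sum_tN_t\le\frac{8K\Lambda^L}{\varepsilon^2}=\frac{8K^{(1+c)/c}}{\varepsilon^2}=n .$$
For any exponent $p$,
$$\frac{N_{t+1}\,\omega_{t+1}^p}{N_t\,\omega_t^p}=\Lambda^{1-2p/(p_t+p_{t+1})}.$$
This ratio is at most $\Lambda^{-\theta}=1/K$ when $p\ge p_t$, and at least $\Lambda^\theta=K$ when $p\le p_{t+1}$. Hence (6) holds, and Lemma 5 applies.

Now let $a=0$. We use the same sizes $N_t$ with $\Lambda=K$, so there are again at most $n$ items. We define the exponents and weights as above for an interval $[a',b]$ with $a'>0$. Then (6) holds with $K^{\theta'}$ in place of $K$, where $\theta'\to1$ as $a'\to0$. The sum in (7) is finite and its bound is strict, so (4) holds for $K$ itself when $a'$ is small enough.

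When $L=1$, the construction works directly with $p_0=b$ and $p_1=a$, even if $a=0$, and it uses no other exponents. This completes the proof of Theorem 4.

## 5. EXTENSIONS

### 5.1 Discounted Sums

The proof of Theorem 1 is unchanged if $v_{ij}$ and $w_i^p$ are both multiplied by a fixed number $u_i>0$. There is no restriction on the range of the $u_i$.

For example, let item $i$ be a payment $u_i$ due at time $t_i\in[0,\Delta]$. We can estimate the present value $\sum_{i\in I}u_ie^{-\rho t_i}$ for any subset $I$ and any rate $\rho\in[0,R]$ chosen at query time. Taking $w_i=e^{t_i}$ and $[a,b]=[-R,0]$ gives the guarantee of Theorem 1 with $K=\max\{2,e^{R\Delta/(2m^2)}\}$.

### 5.2 Several Columns

Let each item have $d$ weights $w_{i1},\dots,w_{id}\in[1,r]$, with $r\ge2$. A query asks for $\sum_{i\in I}\prod_lw_{il}^{p_l}$, where $p\in[0,1]^d$. For fixed $d$ and $\varepsilon\le1/200$, the number of orders needed for depth $O(1/\varepsilon^2)$ on worst-case tables is $\Theta((\log r)^{d/2})$.

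For the upper bound, apply Section 2.1 to each column with $\ell=\lceil\sqrt{(\log_2r)/2}\,\rceil$ windows, so that $K=2$. Store one order for each of the $\ell^d$ products of windows. Then $s_i$ is a product of $d$ sums satisfying (3), and Section 2.2 bounds the relative variance by $4.2^d/(k-1)$.

For the lower bound, let $L=\lceil(2m)^{1/d}\rceil$ and $K_0=r^{1/(2L^2)}$. Use classes $t\in\{0,\dots,L\}^d$, so that $\mu\ge1/2$. Class $t$ has weights $r^{t_l/L}$ and $\lceil NK_0^{-\|t\|_2^2}\rceil$ items, with $N$ large. Under the exponent vector $t/L$, and before rounding, class $s$ contributes $K_0^{-\|s-t\|_2^2}$ times as much as class $t$.

If $K_0\ge3^d$, these ratios sum over $s\ne t$ to at most $(1+4/K_0)^d-1\le2\cdot3^d/K_0$. Lemma 5 then applies with $K=2K_0/3^d$. Depth $O(1/\varepsilon^2)$ therefore forces $K_0=O(1)$, that is, $m=\Omega((\log r)^{d/2})$.

## 6. CONCLUDING REMARKS

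For weights in a bounded range, we have found the exact exponent in the trade-off between orders and probes, and it falls with the square of the number of orders. For unrestricted weights with $a>0$ and $m\ge2$, a gap remains between $\tanh(U/2m)$ and $\min\{U/2m,1\}$. For $p\in[1,2]$ and $m=2$ it is about one percent of the exponent, and we do not know where in this gap the truth lies.
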